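\documentclass[a4paper,11pt,oneside]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\leaf}{\operatorname{leaf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Fast nearest neighbors and the price of ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest-neighbor rules can be made fast, and their risk bounds can be made
independent of the ambient dimension, but those bounds gain nothing from
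smoothness beyond Lipschitz. We determine how much can be gained.
Suppose that the data lie on a bounded $D$-doubling subset of $\R^d$ and that the
regression function is $\alpha$-H\"older, $\alpha>1$, with derivatives measured
in operator norm. We give a net-based classifier with training time
$O(dn\log n)$, query time $O(d\log n)$ and excess risk $O(n^{-s/(2s+D)})$, where
$s=\min\{\alpha,2,1+D/2\}$. No learner, however slow, has a better rate
uniformly in $d$. More generally, we find the minimax excess risk as a joint
function of $n$ and $d$. Once $n$ exceeds a fixed power of $d$, it is of order
$(d^{\kappa}/n^{\alpha})^{1/(2\alpha+D)}$, with
$\kappa=(\alpha-1-D/2)_++\sum_{j\ge2}(\alpha-j)_+$.
Implied constants depend only on the smoothness and doubling parameters.
The lower bounds require $d$ and the doubling constant to exceed thresholds
depending on $\alpha$ and $D$. For each $\alpha$, the upper bounds lose a factor
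of $\log n$ at finitely many values of $D$.
\end{abstract}

\section{Introduction}

Nearest-neighbor (NN) classifiers have been studied for over half a century
\citep{CH67,Stone77}, and one reason for their continued use is that they see the
data only through distances. If the data occupy a set of intrinsic dimension $D$
inside $\R^d$ and the regression function is Lipschitz, then the excess risk of
$k$-NN decays as $n^{-1/(2+D)}$, however large $d$ may be \citep{KP95,Kpo11}.

\citet{EKN20} constructed a hashing-based classifier with training time
$O(dn\log n)$ and query time $O(d\log n)$, and asked whether an NN-based rule this
fast can attain the minimax rate for $\alpha$-H\"older regression functions.
For fixed $d$ and $\alpha\le1$, a histogram does so. The question becomes
substantial in the regime for which fast proximity search was invented, where $d$
is huge and may not be hidden in any constant. For $\alpha\le1$, averaging labels
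over the cells of a net still suffices. For $\alpha>1$, even the target rate
appears to be unknown. The natural guess is $n^{-\alpha/(2\alpha+D)}$, and this
is correct as $n\to\infty$ with $d$ fixed. However, the standard way to reach it
is to fit a polynomial in each cell, and already a linear function has $d$
coefficients, which may be far more than the cell has sample points. On a smooth
manifold one passes to tangent coordinates. A general doubling set has none.

This paper identifies the correct rate and attains its dimension-free form
within the time bounds of \citet{EKN20}.

\paragraph{Our contribution.}
We show that smoothness up to order $\min\{2,1+D/2\}$ can be exploited on every
bounded $D$-doubling set with no dependence on $d$ in the risk. The classifier
performs one near-neighbor search in a net, followed by one inner product.
For $D>2$ and $\alpha=2$, it improves the NN guarantee from $n^{-1/(2+D)}$ to
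$n^{-2/(4+D)}$. We then show that further smoothness gives no improvement that is
uniform in $d$. Both facts are part of a single formula for the minimax risk in
terms of $n$ and $d$, which we prove for all $\alpha>1$ and $D>0$. It is sharp up
to constants, or up to $\log n$ at certain critical values of $D$, provided that
$d$ and the doubling constant are not too small. For example, when $\alpha=3$ and
$D>4$, the number of examples needed for a sufficiently small excess risk $\eps$
is of order $d^{1/3}\eps^{-2-D/3}$, whereas counting the coefficients of local
quadratics suggests a factor of $d^2$. Our constants, including those in the
runtimes, may depend on $\alpha$ and $D$, and we make no attempt to optimize them.

\paragraph{Related work.}
The rate $n^{-\alpha/(2\alpha+d)}$ in a cube is due to \citet{Stone82} for
regression; see \citet{Yang99} and \citet{AT07} for classification.
For $\alpha\le1$, fast rules governed by the intrinsic dimension were analyzed by
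\citet{KD12}, \citet{GKK14}, \citet{KV17} and \citet{XK18}.
\citet{RB17} obtained minimax rates with approximate neighbors on manifolds, and
\citet{GW21} studied prototype rules in metric spaces.

Higher smoothness on smooth manifolds was treated by \citet{BL07}, and by
\citet{LMV22} with a near-linear-time multiscale algorithm. Without manifold
structure, rates close to $n^{-\alpha/(2\alpha+D)}$ were obtained for neural
networks by \citet{NI20} and for Gaussian kernels by \citet{HS21}, with constants
depending on $d$. \citet{JSLH23} obtained prefactors polynomial in $d$.
We are not aware of earlier work that determines the necessary dependence on $d$
in this setting.

Several of our tools are borrowed. The search structure is that of \citet{KL04}
and \citet{BKL06}. Controlling the queries that land far from the sample by a
missing-mass bound follows \citet{EKN20}. Learning the increments of a chain by
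simultaneous gradient steps is an idea of \citet{GG15}, and our analysis of those
steps is the standard one \citep{CLW96}. The exponent $1+D/2$ is familiar for
linear functions, from the entropy of convex hulls in Hilbert space
\citep{BP90,CKP99}. Lemma~\ref{lem:ridge} is a leave-one-out argument in the style
of \citet{FW02} and \citet{MVZ21}. Random multilinear forms of small norm are
classical \citep{Var74}. The new ingredients are the multiscale approximation of
derivatives in Lemma~\ref{lem:approx} and the matching construction in
Section~\ref{sec:lower}.

\paragraph{Paper outline.}
Definitions are collected in Section~\ref{sec:prelim} and the theorems are stated
in Section~\ref{sec:main}. Section~\ref{sec:alg} describes the fast learner.
Sections~\ref{sec:upper}--\ref{sec:fast} prove the theorems, and three short
auxiliary proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

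\paragraph{Learning model.}
The learner observes $n\ge3$ independent copies of a pair
$(X,Y)\in\R^d\times\{0,1\}$ and outputs a classifier $g_n$. We write
$\eta(x)=\P(Y=1\mid X=x)$, $R(g)=\P(g(X)\ne Y)$, and $R^*$ for the Bayes risk.
If $g$ thresholds a function $\hat\eta$ at $1/2$, then
\citep[Theorem 2.2]{DGL96}
\begin{equation}
\label{eq:plugin}
R(g)-R^*\le 2\,\E|\hat\eta(X)-\eta(X)|
\le 2\big(\E(\hat\eta(X)-\eta(X))^2\big)^{1/2}.
\end{equation}
Runtimes count operations on real numbers. Vector norms are Euclidean, and
$x_+=\max\{x,0\}$.

\paragraph{Doubling sets.}
A set $\X\subset\R^d$ is {\em $(D,\lambda)$-doubling} if, for all $0<r\le R$, every
ball of radius $R$ contains at most $\lambda(R/r)^D$ points of $\X$ with pairwise
distances greater than $r$. The dimension $D>0$ need not be an integer.

\paragraph{Smoothness.}
Let $\T_j$ be the space of $j$-linear forms on $\R^d$, with $\T_0=\R$. The operator
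norm $\nrm{T}$ is the supremum of $|T[z_1,\dots,z_j]|$ over unit vectors, and
$\nrm{T}_F$ is the Frobenius norm. Fixing $j-1$ arguments to be basis vectors
shows that
\begin{equation}
\label{eq:frob}
\nrm{T}_F\le d^{(j-1)/2}\nrm{T},\qquad T\in\T_j,\ j\ge1.
\end{equation}
Throughout, $\alpha>1$ and
\[
p=\lceil\alpha\rceil-1,\qquad a_j=\min\{1,\alpha-j\}\quad(1\le j\le p).
\]
Thus $a_j=1$ for $j<p$, and $a_1+\dots+a_p=\alpha-1$. A function $f\in C^p(\R^d)$
is {\em $(\alpha,L)$-H\"older} if, for all $x,x'$,
\[
\nrm{\nabla^jf(x)}\le L\quad(1\le j\le p),\qquad
\nrm{\nabla^pf(x)-\nabla^pf(x')}\le L\nrm{x-x'}^{a_p}.
\]
This definition does not refer to a coordinate system.

\paragraph{Minimax risk.}
Let $\mathcal{P}_d$ be the set of distributions for which $X$ lies in some
$(D,\lambda)$-doubling subset $\X$ of the unit ball of $\R^d$, and $\eta$ agrees on
$\X$ with some $(\alpha,L)$-H\"older function $f$. The set $\X$ is unknown to the
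learner. We study
\[
\inf_{g_n}\ \sup_{\mathcal{P}_d}\ \E[R(g_n)]-R^*.
\]
The notations $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend on
$\alpha,L,D,\lambda$ only, and never on $n$ or $d$.

\section{Main Results}
\label{sec:main}

Our first result concerns the fast learner of Section~\ref{sec:alg}. Put
\[
s=\min\{\alpha,\ 2,\ 1+D/2\}.
\]

\begin{theorem}
\label{thm:fast}
For every $d$ and every distribution in $\mathcal{P}_d$,
Algorithm~\ref{alg:train} runs in time $O(dn\log n)$, the resulting classifier
$g_n$ is evaluated in time $O(d\log n)$, and
\[
\E[R(g_n)]-R^*\lesssim n^{-\frac{s}{2s+D}}.
\]
If $\min\{\alpha,2\}=1+D/2$, the risk bound holds with an additional factor of
$\log n$.
\end{theorem}

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l|l}
\textbf{Algorithm} & \textbf{Risk bound} & \textbf{Training time} & \textbf{Query time}\\
\hline
$k$-NN, linear scan & $n^{-1/(2+D)}$ & $O(dn)$ & $O(dn)$\\
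averaging over a net & $n^{-1/(2+D)}$ & $O(dn\log n)$ & $O(d\log n)$\\
Theorem~\ref{thm:fast} & $n^{-s/(2s+D)}$ & $O(dn\log n)$ & $O(d\log n)$\\
Theorem~\ref{thm:minimax} & $\eps_{n,d}$ & $\operatorname{poly}(n,d)$ & $O(d\log n+d^p)$
\end{tabular}
\caption{Guarantees over $\mathcal{P}_d$, with logarithmic factors omitted from
the risk column. By Theorem~\ref{thm:minimax}(b), the third rate is the best that
holds uniformly in $d$, and the fourth is the best for each given $d$.}
\end{table}

\paragraph{Remark.}
A simple example explains the two ceilings on $s$. Take $N\approx h^{-D}$ points
$y_i$ that are $h$-separated in a $D$-dimensional set, and lift them to
$(y_i,he_i)$ using $N$ new coordinates $z_1,\dots,z_N$. Distances change by at most
a factor of $\sqrt3$. For any signs $\sigma_i$, the quadratic
$\sum_i\sigma_iz_i^2$ has a Hessian of norm $2$ and takes the values
$\sigma_ih^2$. The linear function $N^{-1/2}\sum_i\sigma_iz_i$ has norm $1$ and
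takes values of about $\sigma_ih^{1+D/2}$. On this set, these polynomials are
therefore as hard to learn as arbitrary functions of smoothness $2$ and $1+D/2$.

\medskip
The example needs $d\ge N$. To describe the risk for all $d$, put $K=d^{1/D}$ and
\begin{equation}
\label{eq:A}
\omega(r)=\prod_{j=1}^p\min\{1,rK^{j-1}\}^{a_j},\qquad
A(h)=h\max_{1\le t\le K}t^{-D/2}\,\omega(th).
\end{equation}
The function $A$ is continuous and increasing on $(0,1]$, with $A(0+)=0$ and
$A(1)=1$. Hence there is a unique $h\in(0,1]$ such that
\begin{equation}
\label{eq:balance}
A(h)^2=\frac{1}{nh^D},\qquad\text{and we set}\qquad \eps_{n,d}=A(h).
\end{equation}
This is the usual bias--variance equation, with $A(h)$ in place of $h^\alpha$.
Call $D$ {\em critical} if $D/2\in\{1,\dots,p-1\}\cup\{\alpha-1\}$.

\begin{theorem}
\label{thm:minimax}
Let $\alpha>1$, $D,L>0$ and $d\ge p+\lceil2D\rceil$.
\begin{itemize}
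\item[(a)] There is a learner with training time polynomial in $n$ and $d$ (for
fixed $\alpha$) and query time $O(d\log n+d^p)$, whose expected excess risk on
$\mathcal{P}_d$ is $O(\eps_{n,d})$. If $D$ is critical, the bound is
$O(\eps_{n,d}\log n)$.
\item[(b)] There is a $\lambda_0=\lambda_0(\alpha,D)$ such that, for
$\lambda\ge\lambda_0$, every learner satisfies
\[
\sup_{\mathcal{P}_d}\ \E[R(g_n)]-R^*\gtrsim\eps_{n,d}.
\]
\end{itemize}
\end{theorem}

The rate has a closed form in the three main regimes.

\begin{corollary}
\label{cor:regimes}
Let $\kappa=(\alpha-1-D/2)_++\sum_{j\ge2}(\alpha-j)_+$. The rate in
Theorem~\ref{thm:minimax} satisfies:
\begin{itemize}
\item[(i)] $\eps_{n,d}=n^{-\alpha/(2\alpha+D)}$ for all $n,d$, if
$\alpha\le\min\{2,1+D/2\}$;
\item[(ii)] $\eps_{n,d}=n^{-s/(2s+D)}$, if $d\ge n^{D/(2s+D)}$;
\item[(iii)] $\eps_{n,d}=(d^\kappa/n^\alpha)^{1/(2\alpha+D)}$, if
$n\ge d^{p(2\alpha+D)/D}$.
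\end{itemize}
\end{corollary}

In cases (i) and (ii), Theorem~\ref{thm:fast} matches the lower bound (apart from
its possible logarithm), so fast evaluation costs nothing in the rate. The
exponent $\kappa$ is positive exactly when the condition of (i) fails.

\paragraph{Remark.}
We prove both upper bounds for the root mean squared error in estimating $\eta$.
By (\ref{eq:plugin}), Theorem~\ref{thm:minimax} therefore also gives the minimax
rate for that problem. The risk bounds use the doubling property only through the
sizes of nets of $\X$, so they remain valid when $\X$ merely has covering numbers
$O(r^{-D})$ for $r\le1$. Doubling is needed for the runtimes.

\paragraph{Open problem.}
For $\alpha>2$, can the rate $\eps_{n,d}$ be attained for all $n$ and $d$ with
polynomial training time and query time $O(d\log n)$?

\section{Net based Learner}
\label{sec:alg}

The learner assigns each point to a nearby leaf of a hierarchy of nets. On leaf
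$v$ it estimates $\eta(x)$ by
\[
\bar y_v+\langle\text{slope}_v,\ x-\bar x_v\rangle,
\]
where $\bar x_v,\bar y_v$ are averages of examples assigned to $v$. A leaf has too
few examples to learn its own slope. We therefore write the slope as a sum of
vectors, one for each node on the path from the root to $v$. The vectors near the
root are long, but they are shared by many examples. Those near the leaves are
short, because $\nabla f$ is H\"older. All of them act on the same short vector
$x-\bar x_v$. For these reasons one pass of gradient descent, whose error bound
does not involve $d$, is accurate enough.

\subsection{Net tree}
\label{sec:tree}

Let $r_l=2^{1-l}$. A net tree of depth $J$ has levels $V_0,\dots,V_J$, initially
empty, and each node $v$ has a center $c_v$. To insert a point $x$, go through
$l=0,\dots,J$. Whenever no center in $V_l$ is within distance $r_l$ of $x$, add to
$V_l$ a node with center $x$. If $l\ge1$, its parent is a node of $V_{l-1}$ whose
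center is within $r_{l-1}$ of $x$; one exists by the preceding step. The data have
diameter at most $2$, so $V_0$ consists of a single root.

We write $v_i$ for the ancestor of $v$ at level $i$, a node being its own ancestor.
Let $\leaf(x)$ be the oldest node $v\in V_J$ with $\nrm{x-c_v}\le r_J$. If there is
none, we say that $x$ is {\em missed}.

\begin{lemma}
\label{lem:tree}
Build the tree from $m\ge1$ independent copies of $X$, under a distribution in
$\mathcal{P}_d$. Then $|V_l|\le\lambda2^{lD}$ for all $l$. An insertion, or an
evaluation of $\leaf(x)$, takes time $O(d(J+1))$. A fresh copy of $X$ is missed
with probability at most $\lambda2^{JD}/(m+1)$.
\end{lemma}

\subsection{Training and prediction}

Set $m=\lfloor n/3\rfloor$, $a=a_1=\min\{1,\alpha-1\}$, and
\begin{equation}
\label{eq:params}
J=\Big\lfloor\frac{\log_2m}{2s+D}\Big\rfloor,\quad
Z=\sum_{l=0}^J2^{l(D/2-a)},\quad
\gamma=\frac{2^{JD}}{2m},\quad
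\gamma_l=\frac{\gamma\,2^{l(D/2-a)}}{4r_J^2Z}.
\end{equation}
Note that $\gamma\le1/2$. Algorithm~\ref{alg:train} uses three disjoint subsamples
$S_1,S_2,S_3$ of size $m$. A point is {\em covered} if it is not missed and its
leaf receives at least one example of $S_2$.

\begin{algorithm}[ht]
\caption{Net based learner}
\label{alg:train}
\begin{algorithmic}[1]
\Require subsamples $S_1,S_2,S_3$ and the parameters (\ref{eq:params})
\State build a net tree of depth $J$ from the points of $S_1$
\State for each leaf $v$ that receives examples of $S_2$, compute their mean $(\bar x_v,\bar y_v)$
\State set $w_u=\bar w_u=0\in\R^d$ for every node $u$
\For{$t=1\to m$}
  \State let $(x,y)$ be the $t$th example of $S_3$
  \If{$x$ is covered}
    \State $v\gets\leaf(x)$;\quad $\delta\gets x-\bar x_v$;\quad
           $\hat y\gets\bar y_v+\sum_{l=0}^J\langle w_{v_l},\delta\rangle$
    \For{$l=0\to J$}
      \State $w_{v_l}\gets w_{v_l}+\gamma_l(y-\hat y)\delta$
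      \State $\bar w_{v_l}\gets\bar w_{v_l}+(1-t/m)\gamma_l(y-\hat y)\delta$
    \EndFor
  \EndIf
\EndFor
\State set $\text{slope}_v=\sum_{l=0}^J\bar w_{v_l}$ for each leaf $v$
\State return the tree, the means and the slopes
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Net based classifier $g_n$}
\label{alg:predict}
\begin{algorithmic}[1]
\Require the output of Algorithm~\ref{alg:train} and a test point $x$
\If{$x$ is covered}
  \State $v\gets\leaf(x)$;\quad
  $\hat\eta(x)\gets\bar y_v+\langle\text{slope}_v,x-\bar x_v\rangle$
\Else
  \State $\hat\eta(x)\gets1/2$
\EndIf
\State return $1$ if $\hat\eta(x)>1/2$, and $0$ otherwise
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem \ref{thm:minimax}(a)}
\label{sec:upper}

Let $h$ solve (\ref{eq:balance}), choose $J$ with $2^{-J}\le h<2^{1-J}$, and put
$N=2^{JD}$. Then $N\asymp n\eps_{n,d}^2\le n$, so $J\lesssim\log n$. Build a net
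tree of depth $J$ from the first $\lfloor n/2\rfloor$ examples, and regard it as
fixed until the last step of the proof.

It is convenient to continue the tree above the root. For $l<0$, let $V_l$ consist
of one copy of the root, and keep the notation $r_l=2^{1-l}$. For $v\in V_l$, let
$B_v$ be the closed ball in $\R^d$ of radius $2r_l$ about $c_v$. Since
$2r_l+r_{l-1}=2r_{l-1}$, the ball of a node is contained in that of its parent. Put
\[
q=\lceil\log_2K\rceil\ge1,\qquad J_j=J-jq,\qquad\text{so that}\quad d\le2^{qD}.
\]
Moving up $q$ levels divides our bound on the number of nodes by at least $d$.
This pays for the factor that (\ref{eq:frob}) charges for one more derivative.

\subsubsection*{Two kinds of fields}

For an $(\alpha,L)$-H\"older $f$, let the vector $\Theta(f)$ list all entries of the
tensors $\nabla^jf(c_u)$, $u\in V_{J_j}$, for those $1\le j\le p$ with $J_j\ge0$.
Its entries are bounded by $L$, and its length is at most
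$\sum_jd^j\lambda2^{J_jD}\le p\lambda N$.

A {\em $j$-field at level $l$} assigns a tensor $G^f(v,z)\in\T_j$ to every
$(\alpha,L)$-H\"older $f$, node $v\in V_l$ and point $z\in B_v$.
\begin{itemize}
\item The field is {\em parametric} if $G^f(v,z)=\Pi(v,z)\Theta(f)$ for linear maps
$\Pi(v,z)$ that do not depend on $f$.
\item The field has {\em cost at most $b$} if $G^f(v,z)=W^f\phi(v,z)$, where $\phi$
takes values in the unit ball of a Euclidean space and does not depend on $f$, and
each $W^f$ is a linear map into $(\T_j,\nrm{\cdot}_F)$ of Hilbert--Schmidt norm at
most $b$.
\end{itemize}
We also require $\Pi$ and $\phi$ to be polynomials of degree at most $p-j$ in $z$.
Three rules will be used.

\medskip\noindent{\em Sums.} A sum of parametric fields is parametric, and costs are
subadditive. For the latter, given costs $b_i>0$ with sum $b$, concatenate the
vectors $\sqrt{b_i/b}\,\phi_i$ and the maps $\sqrt{b/b_i}\,W_i^f$.

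\medskip\noindent{\em Tables.} Let $j\ge1$. Suppose that $\nrm{G^f}\le u$ always,
and that $G^f(v,z)$ depends on $(v,z)$ only through the ancestor $v_i$, for a fixed
$i\ge0$. Then $G$ has cost $O(u\,d^{(j-1)/2}2^{iD/2})$. To see this, let $\phi$ be
the indicator vector of $v_i$ in $\R^{V_i}$ and apply (\ref{eq:frob}).

\medskip\noindent{\em Integration.} Let $G$ be a $(j+1)$-field at level $i\le l$.
For $v\in V_l$ and $z\in B_v$, suppose that the points $y$ and $y+\delta$ lie in
$B_{v_i}$, are affine in $z$, do not depend on $f$, and satisfy
$\nrm{\delta}\le\rho$. Then
\[
\int_0^1G^f(v_i,y+t\delta)[\delta]\,dt
\]
is a $j$-field at level $l$, where $[\delta]$ denotes insertion of $\delta$ as the
last argument. It is parametric if $G$ is. If $G$ has cost at most $b$, it has cost
at most $\rho b$. Indeed, we may use the feature
$\int_0^1\phi(v_i,y+t\delta)\,dt\otimes(\delta/\rho)$, and the linear map
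$\phi\otimes\delta\mapsto(W^f\phi)[\delta]$ has the same Hilbert--Schmidt norm as
$W^f$.

\subsubsection*{Approximating the derivatives}

Define $\omega_{p+1}\equiv1$ and, for $j=p,\dots,1$, integers $i$ and $l\ge J_j$,
\[
\omega_j(i)=2^{-a_ji_+}\,\omega_{j+1}(i-q),\qquad
\Omega_j(l)=\sum_{i=J_j}^l2^{-(l-i)D/2}\,\omega_j(i).
\]
For $i\le0$ we have $\omega_j(i)=1$. In particular, $\Omega_j(l)\ge1$ whenever
$J_j\le l\le0$.

\begin{lemma}
\label{lem:approx}
For $1\le j\le p$ and $J_j\le l\le J$, there are $j$-fields $P,G,E$ at level $l$
with
\[
\nabla^jf(z)=P^f(v,z)+G^f(v,z)+E^f(v,z),
\]
such that $P$ is parametric, $G$ has cost
$O(\Omega_j(l)\,d^{(j-1)/2}2^{lD/2})$, and $\nrm{E^f(v,z)}\lesssim\Omega_j(l)$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. If $l<0$, take $P=G=0$.

Let $l\ge0$ and $i_0=\max\{J_j,0\}$. For $v\in V_l$ and $z\in B_v$, put
$z_i=c_{v_i}$ for $i_0\le i\le l$, and $z_{l+1}=z$. Then
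\begin{equation}
\label{eq:telescope}
\nabla^jf(z)=\nabla^jf(z_{i_0})+\sum_{i=i_0}^l\Delta_i,\qquad
\Delta_i=\nabla^jf(z_{i+1})-\nabla^jf(z_i).
\end{equation}
The vector $\delta_i=z_{i+1}-z_i$ has norm at most $2r_i$, and both $z_i$ and
$z_{i+1}$ lie in $B_{v_i}\subset B_{v_{i-q}}$. Put
\[
u_i=2^{-ia_p}\ \text{ if }j=p,\qquad
u_i=2^{-i}\,\Omega_{j+1}(i-q)\ \text{ if }j<p.
\]
We claim that $\Delta_i=P_i+G_i+E_i$, where $P_i$ is parametric,
$\nrm{E_i}\lesssim u_i$, and $G_i$ has cost
\begin{equation}
\label{eq:cost}
O\big(u_i\,d^{(j-1)/2}\,2^{iD/2}\big).
\end{equation}
For $j=p$, take $E_i=\Delta_i$ and use the H\"older condition. For $j<p$, write
\[
\Delta_i=\int_0^1\nabla^{j+1}f(z_i+t\delta_i)[\delta_i]\,dt.
\]
Since $i-q\ge J_{j+1}$, we may substitute the decomposition of $\nabla^{j+1}f$ at
level $i-q$. By the integration rule, $G_i$ then has cost
$O(u_i\,d^{j/2}2^{(i-q)D/2})$. This gives (\ref{eq:cost}), because $d\le2^{qD}$.
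The bound on $E_i$ is immediate, and the claim follows.

For $i<l$, the field $E_i$ depends on $(v,z)$ only through $v_{i+1}$. By the table
rule, it too has cost (\ref{eq:cost}). The first term in (\ref{eq:telescope}) is
parametric if $J_j\ge0$. Otherwise it is a table at level $0$ with norm at most
$L$. In that case $i_0=0$ and $u_0\ge1$, so its cost is bounded by (\ref{eq:cost})
with $i=0$.

Now let $E=E_l$, let $P$ be the sum of the parametric terms, and let $G$ be the sum
of all the remaining terms. Both required bounds follow from
\begin{equation}
\label{eq:sum}
\sum_{i=i_0}^l2^{-(l-i)D/2}u_i\le2\,\Omega_j(l).
\end{equation}
For $j=p$, this holds because $u_i=\omega_p(i)$. For $j<p$, we have
\[
\Omega_{j+1}(i-q)=\sum_{k=J_j}^i2^{-(i-k)D/2}\omega_{j+1}(k-q).
\]
After exchanging the order of summation, the left side of (\ref{eq:sum}) is at most
\[
\sum_{k=J_j}^l2^{-(l-k)D/2}\,\omega_{j+1}(k-q)\sum_{i\ge k_+}2^{-i}
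=2\,\Omega_j(l),
\]
where we used $a_j=1$.
\end{proof}

Put $\beta=2^{-J}\Omega_1(J)$. For $x$ with $\leaf(x)=v$, we have
\[
f(x)=f(c_v)+\int_0^1\nabla f(c_v+t(x-c_v))[x-c_v]\,dt.
\]
Apply Lemma~\ref{lem:approx} with $j=1$ and $l=J$, followed by the integration
rule. This yields
\begin{equation}
\label{eq:model}
f(x)=\langle\vartheta^f,\psi_1(x)\rangle+\langle W^f,\phi(x)\rangle+O(\beta),
\qquad\nrm{\phi(x)}\le1,\quad\nrm{W^f}\lesssim\beta\sqrt N.
\end{equation}
Here $\vartheta^f$ consists of $\Theta(f)$ and the values $f(c_v)$, $v\in V_J$. It
has length $O(N)$, and its entries are bounded when $f$ agrees with $\eta$ on $\X$.
The features $\psi_1$ and $\phi$ are determined by the tree, and on each leaf they
are polynomials of degree at most $p$. We set them to zero at missed points.

\subsubsection*{The size of $\beta$}

By definition,
\[
\beta=\sum_{\tau=0}^q2^{-J}\,2^{-\tau D/2}\,\omega_1(J-\tau).
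\]
Since $K\le2^q\le2K$, we have $\omega_1(i)\asymp\omega(2^{-i})$. Also
$\omega(2r)\le2^{\alpha-1}\omega(r)$. Each term is therefore
$O(A(2^{-J}))=O(\eps_{n,d})$. The ratio of term $\tau+1$ to term $\tau$ is
$2^{a_1+\dots+a_k-D/2}$, where
\[
k=\#\{1\le j\le p:\ J-\tau-(j-1)q\ge1\}
\]
is non-increasing in $\tau$. If $D$ is not critical, none of these finitely many
ratios equals $1$. The terms then increase geometrically up to their maximum and
decrease geometrically after it, so $\beta\lesssim\eps_{n,d}$. In every case the
ratio is $2^{-D/2}$ for $\tau\ge J$, so
$\beta\lesssim(J+1)\eps_{n,d}\lesssim\eps_{n,d}\log n$.

\subsubsection*{Fitting the model}

Let $\clip$ denote the projection of $\R$ onto $[0,1]$.

\begin{lemma}
\label{lem:ridge}
Let $\psi=(\psi_1,\psi_2)$ be a fixed finite-dimensional feature map with
$\psi_1(x)\in\R^M$ and $\nrm{\psi_2(x)}\le\beta$. Given $m$ independent examples,
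let $\hat w$ minimize $\sum_i(y_i-\langle w,\psi(x_i)\rangle)^2+\nrm{w}^2$, and put
$\hat\eta=\clip\langle\hat w,\psi\rangle$. Then, for every $w$,
\[
\E(\hat\eta(X)-\eta(X))^2\le
2\,\E(\langle w,\psi(X)\rangle-\eta(X))^2+\frac{2\nrm{w}^2+3M}{m+1}+3\beta^2.
\]
\end{lemma}

Apply this to the remaining examples, with $\psi_2=\beta\phi$ and
$w=(\vartheta^f,W^f/\beta)$. By (\ref{eq:model}), $M+\nrm{w}^2\lesssim N$, and
$\langle w,\psi\rangle$ is within $O(\beta)$ of $\eta$ at every point of $\X$ that
is not missed. At missed points the error is at most $1$. Averaging over the tree
and using Lemma~\ref{lem:tree}, we obtain
\[
\E(\hat\eta(X)-\eta(X))^2\lesssim\beta^2+N/n\lesssim\beta^2+\eps_{n,d}^2.
\]
The risk bound now follows from (\ref{eq:plugin}).

The features are built by a recursion of depth $p$ and branching $O(\log n)$, using
concatenation, tensor products with vectors in $\R^d$, and integration of
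polynomials. They and $\hat w$ can thus be computed in time polynomial in $n$ and
$d$. We store $\langle\hat w,\psi\rangle$ on each leaf as a polynomial of degree at
most $p$. A query takes $O(d\log n)$ time to find its leaf and $O(d^p)$ time to
evaluate the polynomial.
\qed

\section{Proof of Theorem \ref{thm:minimax}(b)}
\label{sec:lower}

We lift a $D$-dimensional Cantor set into $\R^d$ at $p$ different scales. A
$p$-linear form, with one argument for each scale, then assigns prescribed signs
to the lifted points.

\subsubsection*{The scales}

Put $d_0=\lceil2D\rceil$ and $\theta=2^{-d_0/D}\le1/4$. Starting from
$[0,1]^{d_0}$, repeatedly replace every cube by its $2^{d_0}$ corner subcubes,
scaled by $\theta$. At level $l$ there are $\theta^{-Dl}$ cubes of side $\theta^l$,
at mutual distances at least $2\theta^l$. A ball of radius $\theta^l$ meets $O(1)$
of them, and each has $\theta^{-Dk}$ descendants $k$ levels below. The limiting
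Cantor set is therefore $D$-doubling, with a constant depending only on $D$. For a
cube $\xi$, let $y_\xi$ be its coordinatewise smallest corner, which belongs to the
Cantor set.

In this section, let $q\ge0$ be the largest integer for which $b=\theta^{-Dq}$
satisfies $d_0+pb\le d$. Then $b$ is an integer, $b\asymp d$ and
$\theta^{-q}\asymp K$. We work in $\R^{d_0}\times(\R^b)^p$; our points vanish in
the other coordinates, and our functions ignore them.

Let $h$ solve (\ref{eq:balance}) and let $t$ attain the maximum in (\ref{eq:A}).
Since $\omega=1$ on $[1,\infty)$, we have $th\le1$. Choose $l_0$ with
$\theta^{l_0}\le h<\theta^{l_0-1}$, and let $\tau$ be the largest integer in
$[0,q]$ with $\theta^{-\tau}\le t$. Then $\tau\le l_0$ and $\theta^{-\tau}\asymp t$.
Define
\[
l_j=(l_0-\tau-(j-1)q)_+\quad(1\le j\le p),\qquad
\rho_j=\theta^{l_j}\quad(0\le j\le p).
\]
For $0\le j<p$, a cube of level $l_{j+1}$ contains
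$b_j=\theta^{-D(l_j-l_{j+1})}\le b$ cubes of level $l_j$. We have $\rho_0\asymp h$,
$b_0\asymp t^D$, and $\rho_j\asymp\min\{1,thK^{j-1}\}$ for $j\ge1$. Consequently,
\begin{equation}
\label{eq:amp}
b_0^{-1/2}\,\rho_0\rho_1\cdots\rho_{p-1}\,\rho_p^{\alpha-p}\asymp A(h)=\eps_{n,d}.
\end{equation}

Call the cubes of level $l_0$ {\em sites} and those of level $l_p$ {\em cells}.
There are $N=\theta^{-Dl_0}\asymp n\eps_{n,d}^2$ sites. Within its cell, a site has
an address $(u_0,\dots,u_{p-1})$, where $u_j\in\{1,\dots,b_j\}$ is the position of
its level-$l_j$ ancestor inside its level-$l_{j+1}$ ancestor. We abbreviate
$u=(u_1,\dots,u_{p-1})$, which is the empty tuple if $p=1$.

\subsubsection*{The multilinear forms}

For each $u$, let $O_u$ be a $b\times b$ orthogonal matrix. For a pattern
$\sigma=(\sigma_{u_0,u})$ of signs indexed by addresses, define a $p$-linear form on
$\R^b$ by
\[
T_\sigma=\sum_u\zeta_u\otimes e_{u_1}\otimes\dots\otimes e_{u_{p-1}},\qquad
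\zeta_u=b_0^{-1/2}\sum_{u_0}\sigma_{u_0,u}\,O_ue_{u_0}.
\]
By orthogonality,
\begin{equation}
\label{eq:interp}
T_\sigma[O_ue_{u_0},e_{u_1},\dots,e_{u_{p-1}}]=b_0^{-1/2}\sigma_{u_0,u}.
\end{equation}
We claim that the matrices can be chosen so that at least $3/4$ of the patterns
satisfy $\nrm{T_\sigma}\le C_p$, where $C_p$ depends only on $p$. Such patterns will
be called {\em good}.

Draw the $O_u$ independently from the Haar measure, and fix $\sigma$. The $\zeta_u$
are then independent and uniform on the unit sphere of $\R^b$. For a unit vector
$z$, the even moments of $\langle\zeta_u,z\rangle$ are at most those of a centered
Gaussian of variance $1/b$, so $\E\exp(x\langle\zeta_u,z\rangle)\le\exp(x^2/(2b))$
for all real $x$. For unit vectors $z_0,\dots,z_{p-1}$, the value
$T_\sigma[z_0,\dots,z_{p-1}]$ is a linear combination of the
$\langle\zeta_u,z_0\rangle$ whose squared coefficients sum to at most $1$. Its
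absolute value thus exceeds $C_p/2$ with probability at most $2\exp(-bC_p^2/8)$.

The sphere has a $1/(2p)$-net of size at most $(1+4p)^b$, and $\nrm{T_\sigma}$ is at
most twice the maximum of $|T_\sigma|$ over $p$-tuples from this net. Hence
\[
\P(\nrm{T_\sigma}>C_p)\le2(1+4p)^{pb}\exp(-bC_p^2/8)\le1/4
\]
for a suitable $C_p$. Averaging over $\sigma$ proves the claim. We fix such
matrices and use them in every cell.

\subsubsection*{The support}

To a site $\xi$ with address $(u_0,u)$, assign the point
\[
x_\xi=\big(y_\xi,\ \rho_0O_ue_{u_0},\ \rho_1e_{u_1},\ \dots,\
\rho_{p-1}e_{u_{p-1}}\big).
\]
Let $\xi\ne\xi'$, and let $l\le l_0$ be the first level at which their ancestors
differ. Then $\nrm{y_\xi-y_{\xi'}}\ge2\theta^l$. If $l_j<l$, then $j\ge1$ and the
two sites have the same $u_j$, so the blocks scaled by $\rho_j$ agree. Every other
block has norm $\rho_j\le\theta^l$. It follows that
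\[
\nrm{y_\xi-y_{\xi'}}\le\nrm{x_\xi-x_{\xi'}}\le\sqrt{p+1}\,\nrm{y_\xi-y_{\xi'}}.
\]
Thus $\X=\{x_\xi\}$ is $(D,\lambda_0)$-doubling for some $\lambda_0(\alpha,D)$. It
lies in the ball of radius $\sqrt{d_0+p}$. Rescaling it into the unit ball preserves
the doubling property and multiplies the derivative bounds below by a constant, so
we omit this rescaling from the notation.

\subsubsection*{The regression functions}

Fix a smooth function $\chi_1$ on $\R^{d_0}$ that equals $1$ on $[0,1]^{d_0}$ and
vanishes at distance $1/2$ or more from it. Fix a smooth function $\chi_2$ on $\R$
that equals $1$ on $[0,p]$ and vanishes on $[p+1,\infty)$. For a good pattern
$\sigma$ and $z=(z_0,\dots,z_{p-1})\in(\R^b)^p$, put
\[
F_\sigma(y,z)=\chi_1(y)\,\chi_2(\nrm{z}^2)\,T_\sigma[z_0,\dots,z_{p-1}].
\]
For the other patterns put $F_\sigma=0$. On the set $\nrm{z}^2\le p+1$, the
functions $\nrm{z}^2$ and $T_\sigma[z_0,\dots,z_{p-1}]$ (for good $\sigma$) and all
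their derivatives are bounded in operator norm in terms of $p$ alone. By the chain
and product rules, $\nrm{\nabla^jF_\sigma}\lesssim1$ everywhere for $j\le p+1$.

Now let $\sigma$ assign a sign to each of the $N$ sites, and write $\sigma|_Q$ for
its pattern in the cell $Q$. With $\rho=\rho_p$ and a small constant $c>0$, define
\[
f_\sigma(y,z)=\frac12+c\,\rho^\alpha\sum_{Q}
F_{\sigma|_Q}\Big(\frac{y-y_Q}{\rho},\frac z\rho\Big).
\]
The summands have disjoint supports, so
$\nrm{\nabla^jf_\sigma}\lesssim c\rho^{\alpha-j}$ for $1\le j\le p+1$. Therefore
\[
\nrm{\nabla^pf_\sigma(x)-\nabla^pf_\sigma(x')}
\lesssim c\rho^{\alpha-p}\min\{1,\nrm{x-x'}/\rho\}\le c\nrm{x-x'}^{\alpha-p}.
\]
As $\rho\le1$, every $f_\sigma$ is $(\alpha,L)$-H\"older once $c$ is small enough.

Let $\Delta$ be $c$ times the left side of (\ref{eq:amp}); we may assume that
$\Delta\le1/4$. By (\ref{eq:interp}), $f_\sigma(x_\xi)=1/2+\sigma_\xi\Delta$ if the
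pattern in the cell of $\xi$ is good. Otherwise $f_\sigma(x_\xi)=1/2$. Let
$\nu_\sigma\in\mathcal{P}_d$ be the distribution with $X$ uniform on $\X$ and
$\eta=f_\sigma$.

\subsubsection*{The testing argument}

We finish by Assouad's method. Fix a site $\xi$, and let $\sigma'$ be $\sigma$ with
the sign at $\xi$ reversed. For at least half of all $\sigma$, both $\sigma$ and
$\sigma'$ are good in the cell of $\xi$. For such a pair, $\nu_\sigma$ and
$\nu_{\sigma'}$ differ only in the law of the label at $x_\xi$, and
\[
\operatorname{KL}(\nu_\sigma^n\,\Vert\,\nu_{\sigma'}^n)
\le\frac nN\cdot\frac{4\Delta^2}{1/4-\Delta^2}\lesssim c^2.
\]
Choose $c$ so that this divergence is at most $1/2$. By Pinsker's inequality, the
total variation distance is then at most $1/2$. The Bayes labels at $x_\xi$ are
opposite, so the two probabilities that $g_n(x_\xi)$ differs from the Bayes label
sum to at least $1/2$. Such a mistake adds $2\Delta/N$ to the excess risk.
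Averaging over $\sigma$ and summing over $\xi$, we get
\[
\sup_{\mathcal{P}_d}\ \E[R(g_n)]-R^*
\ge N\cdot\frac{2\Delta}{N}\cdot\frac12\cdot\frac14=\frac\Delta4\asymp\eps_{n,d}.
\]
This proves the lower bound.
\qed

\section{Proof of Theorem \ref{thm:fast}}
\label{sec:fast}

Since $J\le\log_2n$, Lemma~\ref{lem:tree} shows that each training example and each
query is processed in time $O(d\log n)$. The final slopes take $O(d\log n)$ time per
leaf, and there are at most $n$ leaves. It remains to bound the risk.

We compare $\hat\eta$ with the estimate that uses the true gradients,
\[
\eta^\circ(x)=\bar y_v+\langle\nabla f(c_v),x-\bar x_v\rangle,\qquad v=\leaf(x),
\]
where $\eta^\circ(x)=1/2$ if $x$ is not covered. The gradient of $f$ is
$a$-H\"older with constant $L$. On the points assigned to $v$, the function $f$ is
therefore within $Lr_J^{1+a}$ of its affine Taylor approximation at $c_v$. If $v$
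receives $n_v\ge1$ examples $(x_i,y_i)$ of $S_2$, it follows that
\[
\eta^\circ(x)-\eta(x)=\frac1{n_v}\sum_i\big(y_i-\eta(x_i)\big)+O(r_J^{1+a}).
\]
Conditionally on the tree and on $n_v$, the mean squared error on this leaf is
$O(r_J^{2+2a}+1/(n_v+1))$. The same bound is trivial for $n_v=0$. If the leaf has
probability $\mu_v>0$, then $n_v\sim\mathrm{Bin}(m,\mu_v)$ and
$\E[1/(n_v+1)]\le1/((m+1)\mu_v)$. Summing over the leaves, and bounding the missed
mass by Lemma~\ref{lem:tree}, gives
\begin{equation}
\label{eq:oracle}
\E(\eta^\circ(X)-\eta(X))^2\lesssim2^{-2J(1+a)}+2^{JD}/m.
\end{equation}

Next we condition on $S_1$ and $S_2$ and analyze the gradient steps. Let
$w_u^\circ=\nabla f(c_u)$ if $u$ is the root, and
$w_u^\circ=\nabla f(c_u)-\nabla f(c_{u'})$ if $u$ has parent $u'$. Then
$\nabla f(c_v)=\sum_lw^\circ_{v_l}$ for each leaf $v$, and
$\nrm{w_u^\circ}\lesssim2^{-la}$ for $u\in V_l$. Let $\Phi_t$ be the value of
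\[
\sum_{l=0}^J\frac1{\gamma_l}\sum_{u\in V_l}\nrm{w_u-w_u^\circ}^2
\]
after $t$ steps. By (\ref{eq:params}),
\begin{equation}
\label{eq:phi0}
\Phi_0\lesssim\sum_{l=0}^J\frac{2^{l(D-2a)}}{\gamma_l}
=\frac{4r_J^2Z^2}{\gamma}\lesssim m\,2^{-J(2+D)}Z^2.
\end{equation}

Let $\eta_t$ be the estimate given by the vectors $w_u$ just before step $t$, with
$\eta_t=1/2$ at points that are not covered. Consider step $t$, with example $(x,y)$,
and evaluate all functions at $x$. If $x$ is covered, then $\nrm{\delta}\le2r_J$, so
$\sum_l\gamma_l\nrm{\delta}^2\le\gamma$. Expanding the squares yields
\[
\Phi_t-\Phi_{t-1}\le-2(\eta_t-y)(\eta_t-\eta^\circ)+\gamma(\eta_t-y)^2.
\]
This also holds if $x$ is not covered, since then $\Phi_t=\Phi_{t-1}$ and
$\eta_t=\eta^\circ$. Take the expectation over $y$, whose conditional variance is at
most $1/4$, and use
\[
2(\eta_t-\eta)(\eta_t-\eta^\circ)\ge(\eta_t-\eta)^2-(\eta^\circ-\eta)^2.
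\]
Since $x$ is independent of $\eta_t$, we obtain
\[
(1-\gamma)\,\E(\eta_t(X)-\eta(X))^2
\le\E[\Phi_{t-1}-\Phi_t]+\E(\eta^\circ(X)-\eta(X))^2+\gamma/4.
\]

The update made at step $t$ is present in $m-t$ of the estimates
$\eta_1,\dots,\eta_m$, so $\hat\eta=\frac1m\sum_t\eta_t$. Sum the last inequality
over $t$, apply Jensen's inequality, and average over $S_1$ and $S_2$. By
(\ref{eq:oracle}), (\ref{eq:phi0}) and $\gamma\le1/2$,
\[
\E(\hat\eta(X)-\eta(X))^2\lesssim2^{-J(2+D)}Z^2+2^{-2J(1+a)}+2^{JD}/m.
\]
If $a\ne D/2$, then $Z\lesssim2^{J(D/2-a)_+}$. Since $s=1+\min\{a,D/2\}$, the first
two terms are $O(2^{-2Js})$, and our choice of $J$ makes all three
$O(n^{-2s/(2s+D)})$. If $a=D/2$, then $Z=J+1$, which costs a factor of
$O(\log^2n)$. The theorem now follows from (\ref{eq:plugin}).
\qed

\appendix

\section{Proof of Corollary \ref{cor:regimes}}

In each case we compute $A$ and exhibit the solution of (\ref{eq:balance}).

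(i) Here $p=1$ and $a_1=\alpha-1\le D/2$. The maximum in (\ref{eq:A}) is attained at
$t=1$, so $A(h)=h^\alpha$, and the solution is $h=n^{-1/(2\alpha+D)}$.

(ii) Put $h=n^{-1/(2s+D)}$, so that $hK\ge1$. For $t\ge1$ we then have
$\omega(th)=\min\{1,th\}^{a_1}$. The maximum is attained at $t=1$ or at $t=1/h$.
Hence $A(h)=h\max\{h^{a_1},h^{D/2}\}=h^s$, and $h$ solves (\ref{eq:balance}).

(iii) Put $h=(nK^{2\kappa})^{-1/(2\alpha+D)}$, so that $hK^p\le1$. For $t\le K$ we
then have $\omega(th)=(th)^{\alpha-1}K^{\sum_j(j-1)a_j}$, and
$\sum_j(j-1)a_j=\sum_{j\ge2}(\alpha-j)_+$. The maximum is attained at $t=1$ or at
$t=K$, which gives $A(h)=h^\alpha K^\kappa$. Thus $h$ solves (\ref{eq:balance}), and
$A(h)=(K^{\kappa D}/n^\alpha)^{1/(2\alpha+D)}$.
\qed

\section{Proof of Lemma \ref{lem:tree}}

The centers in $V_l$ lie in $\X$ and are more than $r_l$ apart. The doubling
property with $R=2$ gives $|V_l|\le\lambda2^{lD}$.

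For a point $x$, let $U_l=\{v\in V_l:\nrm{x-c_v}\le2r_l\}$. The parent of a node of
$U_l$ lies in $U_{l-1}$, because $2r_l+r_{l-1}=2r_{l-1}$. We can therefore find
$U_l$ by scanning the children of the nodes of $U_{l-1}$. Their centers are within
$3r_{l-1}=6r_l$ of $x$, so there are at most $\lambda6^D$ of them. All the sets $U_l$
are thus found in time $O(d(J+1))$, and they suffice both for inserting $x$ and for
evaluating $\leaf(x)$.

Finally, insert $m+1$ independent points, and let $\pi_i$ be the probability that
the $i$th creates a leaf. This happens exactly when it is missed by the tree built
from its predecessors. Leaves are never removed, so $\pi_i$ is non-increasing, and
\[
(m+1)\pi_{m+1}\le\sum_i\pi_i=\E|V_J|\le\lambda2^{JD}.
\]
This is the claimed bound.
\qed

\section{Proof of Lemma \ref{lem:ridge}}

Take $m+1$ independent examples. Let $\Psi$ be the matrix with rows $\psi(x_i)$, and
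put $\Gamma=\Psi\Psi^\top$ and $H=\Gamma(\Gamma+I)^{-1}$. The eigenvalues of $H$ lie
in $[0,1)$. Write $\mathbf y=(y_i)$ and $\boldsymbol\eta=(\eta(x_i))$. The ridge fit
to all $m+1$ examples has fitted values $H\mathbf y$.

Let $\hat y_i$ be the unclipped prediction at $x_i$ of the fit that omits example
$i$. That fit remains optimal if example $i$ is restored with the label $\hat y_i$.
Hence $\hat y_i=(H\mathbf y)_i+H_{ii}(\hat y_i-y_i)$, that is,
\[
(H\mathbf y)_i=(1-H_{ii})\hat y_i+H_{ii}y_i.
\]
Considering separately the cases $\hat y_i<0$, $\hat y_i\in[0,1]$ and $\hat y_i>1$,
we find that $|\clip\hat y_i-\clip(H\mathbf y)_i|\le H_{ii}$. Since
$\eta(x_i)\in[0,1]$,
\[
\sum_i(\clip\hat y_i-\eta(x_i))^2\le2\nrm{H\mathbf y-\boldsymbol\eta}^2+2\tr H.
\]
Given the $x_i$, the labels are independent with variances at most $1/4$, so the
conditional expectation of $\nrm{H\mathbf y-\boldsymbol\eta}^2$ is at most
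$\nrm{H\boldsymbol\eta-\boldsymbol\eta}^2+\frac14\tr H$. Moreover,
$H\boldsymbol\eta$ is the ridge fit to $\boldsymbol\eta$, so for every $w$,
\[
\nrm{H\boldsymbol\eta-\boldsymbol\eta}^2\le\nrm{\Psi w-\boldsymbol\eta}^2+\nrm{w}^2.
\]
The matrix $\Gamma$ is a sum of two positive semidefinite matrices, one of rank at
most $M$ and one of trace at most $(m+1)\beta^2$. By Weyl's inequality, the
eigenvalues of $\Gamma$ other than the $M$ largest sum to at most $(m+1)\beta^2$.
Thus $\tr H\le M+(m+1)\beta^2$.

By exchangeability, each term $(\clip\hat y_i-\eta(x_i))^2$ has expectation
$\E(\hat\eta(X)-\eta(X))^2$. Combining the estimates and dividing by $m+1$ proves the
lemma.
\qed

\end{document}
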